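# A Polynomial Certification Bound for a Randomized Active-Set Method in Real-Time Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric active-set solvers are widely used in linear Model Predictive Control (MPC), although they can need exponentially many iterations. This paper shows that a suitable random homotopy in the gradient and the constraint bounds makes the expected number polynomial. Consider any feasible, strictly convex quadratic program with $m$ normalized inequality constraints and a known bound $Z$ on an optimal multiplier. In exact arithmetic, the proposed method reaches distance $\varepsilon\le Z$ from the minimizer, in the Hessian norm, after an expected $O(m^4\log(2mZ/\varepsilon))$ iterations. No nondegeneracy is assumed, and no other constant of the problem enters the bound. For integer data of bit length $L$, the exact minimizer takes $O(m^4L)$ expected iterations. Under a known feasibility margin and cost bound, the result gives an MPC updating period whose deadline is met except with exponentially small probability. The constants are explicit but too large for practical processor sizing.

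**Index Terms.** MPC, certification, active-set methods, quadratic programming, randomized algorithms.

## I. Introduction

A predictive controller must deliver each solution before a deadline. Alamir [1] builds the control updating period from a *certification bound*, that is, an a priori bound on the number of solver iterations needed for a prescribed precision. Like [2], he obtains such a bound for the fast gradient method. He sets aside the online active-set strategy [3], despite its efficiency, because no convergence rate is available for it.

The obstruction is real. That strategy follows the exact solution of a quadratic program (QP) while the data move along a segment [3], [4], and a segment can meet exponentially many working sets [5], [6]. Wolfe's active-set method is also exponential [7].

The known positive results are of limited scope. Exact certification [8]–[10] finds the worst case of one given controller by partitioning its state space offline. It gives no general bound on the outcome or on the size of the partition. Polynomial pivoting bounds hold for special classes of matrices [11]. Linear rates such as [12] depend polynomially on a geometric condition number, which can be exponentially large. Randomized combinatorial methods achieve subexponential bounds [13]. No polynomial bound appears to be known for an active-set method on general strictly convex QPs.

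**The first part of the paper** proves such a bound. The Hessian, the constraint matrix and the elementary iteration of [3], [4] are kept. The segment is replaced by a random polygonal path, steered by $m+1$ scale factors that are only ever halved.

**The second part of the paper** converts this bound into an updating period for linear MPC.

The contributions are the following.

1. An area inequality that bounds the expected number of working-set changes without any condition number (Lemma III.1).
2. An expected bound of $O(m^4\log(2mZ/\varepsilon))$ iterations for feasible strictly convex QPs with a multiplier bound $Z\ge\varepsilon$ (Proposition IV.1).
3. A hot-start version and two exact versions (Corollaries 1–3). For linearly independent or quadratically penalized constraints, the exact bound is the same for all states.
4. A probabilistic real-time certificate with all constraints satisfied, under a feasibility margin (Proposition V.1).

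The closest earlier result concerns linear programming. Kelner and Spielman [14] obtained a randomized polynomial simplex algorithm from random right-hand sides and adaptive rescaling, and this overall plan is borrowed from them. Random bound perturbations are also analyzed in [15]. Those analyses count edges of planar shadows of a polyhedron, whereas the solution of a QP travels through faces of every dimension.

Other ingredients have precedents too. Halving coordinatewise bounds is Chubanov's idea [16]. Shifted primal and dual bounds appear in [17], and driving one multiplier at a time in [18]. Lemma III.1 was suggested by the bounded variation of monotone maps [19].

Like [14], the method perturbs the problem as it runs, so it is not a pivot rule on a fixed polyhedron. Its bound also remains much larger than those of interior-point methods [20].

Section II states the problem and Section III gives the preliminary results. Section IV presents the algorithm, and Section V applies it to MPC. The longer proofs are in the Appendix.

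## II. Problem Statement

Consider
$$
\min_{p\in\mathbb R^n}\ \tfrac12p^THp+g^Tp\quad\text{subject to}\quad A_kp\le b_k,\quad k=1,\dots,m, \tag{1}
$$
with minimizer $p^*$. The rows are scaled so that $A_kH^{-1}A_k^T\le1$.

A *working set* $W$ is a linearly independent set of constraints held at equality. One *iteration* computes a direction from the optimality system of $W$, performs a ratio test, and changes $W$ by at most one index. With updated factorizations, this takes $O(n^2+mn)$ operations [3]. Arithmetic is exact, and independent uniform random numbers are available.

The aim is to bound the number of iterations needed to find $p$ with $(p-p^*)^TH(p-p^*)\le\varepsilon^2$.

## III. Assumptions and Preliminary Results

### A. Definitions and Notation

The change of variable $p\mapsto H^{1/2}(p+H^{-1}g)$ preserves slacks, multipliers and working sets. We therefore take $H=I$, $g=0$ and $|A_k|\le1$, where $|\cdot|$ is the Euclidean norm. Vector inequalities and the positive part $v^+$ are componentwise. For $z\in\mathbb R^m$, put
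$$
p(z)=-A^Tz,\qquad w(z)=b-Ap(z).
$$

A *shift* is a pair $\alpha,\beta\in\mathbb R^m_+$. It defines the problem
$$
\min_p\ \tfrac12|p|^2+\beta^TAp\quad\text{subject to}\quad Ap\le b+\alpha. \tag{2}
$$
Write $z=\beta+\lambda$, where $\lambda$ is the multiplier of (2). The optimality conditions are then $p=p(z)$ and
$$
\min\{z_k-\beta_k,\ w_k(z)+\alpha_k\}=0,\qquad k=1,\dots,m. \tag{3}
$$
Index $k$ is *at its corner* if both entries in (3) vanish.

The *scales* are a vector $y>0$ and a number $\nu>0$. With them we use
$$
h_k=\frac{\nu}{y_k},\qquad M=36m,\qquad \Lambda=mM,\qquad e(z)=\sum_kh_k(z_k-My_k)^+.
$$

### B. Working Assumptions

**Assumption III.1.** $H$ is positive definite and (1) is feasible.

**Assumption III.2.** A number $Z>0$ is known such that some optimal multiplier $z^*$ satisfies $z_k^*\le Z$ for all $k$.

The multiplier need not be unique. Only $\log Z$ will matter, so a crude bound suffices.

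Let $w^*=w(z^*)$. Since $|p^*|\le mZ$, every $b_k$ is at least $-mZ$. A constraint with $b_k>mZ$ is inactive at $p^*$ and can be deleted. We repeat such deletions, updating $m$, until
$$
|b_k|\le mZ,\qquad 0\le w_k^*\le2mZ\qquad\text{for all }k. \tag{4}
$$
If no constraint remains, then $p^*=0$. Deletions only decrease the bounds below.

The dual suboptimality is
$$
\delta(z)=z^Tw^*+\tfrac12|p(z)-p^*|^2. \tag{5}
$$
This function is convex with gradient $w(z)$, and $\delta(z^*)=0$. For $z\ge0$ it satisfies $|p(z)-p^*|^2\le2\delta(z)$.

### C. Preliminary Results

The first lemma bounds how often constraint $j$ meets a randomly placed corner while the multiplier of constraint $i$ moves.

**Lemma III.1.** Let $P$ be a nonempty polyhedron, $d\in\mathbb R^n$ and $i\ne j$. Let $\pi(t,u)$ be the projection of $-d-tA_i^T-uA_j^T$ onto $P$, and put $\omega_k(t,u)=b_k-A_k\pi(t,u)$. Let $R$ and $R'$ be axis-parallel rectangles with areas $|R|$ and $|R'|>0$.

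**If** $(u,v)$ is uniform on $R'$, **then**
$$
\mathbb E\,\#\bigl\{t:\ \omega_j(t,u)=v,\ (t,\omega_i(t,u))\in R\bigr\}\le\sqrt{|R|/|R'|}.
$$

*Proof.* See Appendix A.

Only a ratio of areas appears. The algorithm must therefore keep the moving multiplier–slack pair inside rectangles not much larger than those from which the corners are drawn. The next lemma is the tool for this.

**Definition III.1.** A vector $z\ge0$ is *of type* $(\theta,\Theta,c)$, for positive $\theta,\Theta,c$, if $w=w(z)$ satisfies, for every $k$,
$$
w_k\ge-\Theta h_k,\qquad\text{and}\qquad z_k\le cy_k\ \text{ or }\ w_k\le-\theta h_k.
$$

**Lemma III.2.** **If** $z$ is of type $(\theta,\Theta,c)$ with $c\le M$, **then** for every $z'\ge0$,
$$
z'^Tw^++\delta(z)+\theta e(z)\ \le\ \delta(z')+\Theta e(z')+\Theta\Lambda\nu+c\,y^Tw^+. \tag{6}
$$

*Proof.* Convexity gives $z'^Tw+\delta(z)\le\delta(z')+z^Tw$.

If $z_k\le cy_k$, then $z_kw_k\le cy_kw_k^+$, and index $k$ contributes nothing to $e(z)$. Otherwise $z_kw_k\le-\theta h_kz_k$. Hence $z^Tw\le c\,y^Tw^+-\theta e(z)$.

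Finally, $z'^Tw\ge z'^Tw^+-\Theta h^Tz'$ and $h^Tz'\le\Lambda\nu+e(z')$. Combining these inequalities gives (6). $\square$

## IV. The Algorithm

### A. Recalls on the Parametric Active-Set Iteration

When the gradient of a strictly convex QP depends affinely on a parameter, its minimizer is piecewise affine. The parametric method [3], [4] follows one piece per iteration. It adds a constraint whose slack reaches zero, or drops one whose multiplier reaches zero.

We use it to change the shift of a single index $i$. Consider
$$
\min_p\ \tfrac12|p|^2+tA_ip+\sum_{k\ne i}\beta_kA_kp\quad\text{subject to}\quad A_kp\le b_k+\alpha_k\ \ (k\ne i). \tag{7}
$$
Along its solution path, set $z_i=t$ and $z_k=\beta_k+\lambda_k$ for $k\ne i$, so that $p=p(z)$. A solution of (3) solves (7) at $t=z_i$.

> **Algorithm 1.** Sweep index $i$ to $(\alpha_i',\beta_i')$, starting from a solution of (3).
>
> 1. Remove $i$ from $W$ if present, and set $t=z_i$.
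> 2. Let $\chi(t)=\min\{t-\beta_i',\ w_i+\alpha_i'\}$. Follow the solution of (7), increasing $t$ if $\chi<0$ and decreasing it if $\chi>0$, until $\chi=0$.
> 3. Set $(\alpha_i,\beta_i)=(\alpha_i',\beta_i')$. Add $i$ to $W$ if $t>\beta_i'$.

**Lemma IV.1.** **If** the old and new shifts have a joint density, **then** the following hold almost surely.

- (a) System (3) has a unique solution, both before and after the change.
- (b) The sweep ends at the new solution. Along it, $w_i$ is a nondecreasing function of $z_i$.
- (c) The number of iterations is at most $2$ plus the number of pairs $(t,j)$, $j\ne i$, such that $j$ is at its corner at a traversed value $t$.

*Proof.* See Appendix B.

### B. The Proposed Algorithm

Each pair $(\alpha_k,\beta_k)$ is drawn uniformly from one of two rectangles, both of area $\nu$:
$$
\text{low: }[h_k,2h_k]\times[0,y_k],\qquad\quad\text{high: }[h_k,2h_k]\times[3y_k,4y_k].
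$$
Define
$$
\ell=\max\Bigl\{1,\Bigl\lceil\log_2\frac{(12m)^3Z^2}{\varepsilon^2}\Bigr\rceil\Bigr\},\qquad
\bar N(m,Z/\varepsilon)=775\,m^3(m+1)\,\ell. \tag{8}
$$

> **Algorithm 2.** Input: problem (1), $Z$ and $\varepsilon$.
>
> Set $y_k=Z$ for all $k$, and $\nu=2mZ^2$. Draw low shifts for all indices. Set $z=\beta$ and $W=\emptyset$. Repeat the following *round*.
>
> 1. *Pass 1.* For $i=1,\dots,m$, sweep $i$ to a fresh low shift.
> 2. *Pass 2.* Do the same again.
> 3. *Pass 3.* For $i=1,\dots,m$, sweep $i$ to a fresh high shift. Interrupt the pass at the first point, its starting point included, where $\max_kw_k/h_k\ge M$.
> 4. If the pass was interrupted, halve $y_k$ for the lowest index attaining this maximum. Otherwise the round is a *success*: return $(p,z)$ if it is the $\ell$-th success, and halve $\nu$ if it is not.
> 5. Retrace passes 3 and 2. This restores the shift, the point and the working set reached at the end of pass 1.

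The initial point satisfies (3), because (4) gives $w_k(\beta)\ge-2mZ=-h_k\ge-\alpha_k$. The interruption rule is one additional ratio test.

Pass 3 pushes the point away from all constraints. If some slack becomes large, the optimal multiplier of that constraint must be small, and its scale can be halved. If no slack becomes large, the point is nearly optimal. Pass 2 and the retracing keep the shifts from which the next round starts independent of this decision.

**Lemma IV.2.** Under Assumptions III.1 and III.2, the following hold almost surely.

- (a) The algorithm stops within $(m+1)\ell$ rounds.
- (b) Its output satisfies $p=p(z)$ and $|p-p^*|^2\le(12m)^3Z^2\,2^{-\ell}$.
- (c) During every sweep of index $i$ in passes 1–3, the pair $(z_i,w_i)$ lies in $R_i^1\cup R_i^2$, where
$$
R_i^1=[0,4y_i]\times[0,28\Lambda h_i],\qquad R_i^2=[0,57\Lambda y_i]\times[-4h_i,0].
$$

*Proof.* See Appendix C.

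The main result follows by combining this lemma with Lemma III.1.

**Proposition IV.1.** **If** Assumptions III.1 and III.2 hold, **then** Algorithm 2 almost surely returns a point with $|p-p^*|\le\varepsilon$. Its expected number of iterations, retracing included, is at most $\bar N(m,Z/\varepsilon)$.

*Proof.* See Appendix D.

The expectation is over the algorithm's own random numbers. The problem data are arbitrary, and $p^*$ is the minimizer of the unperturbed problem.

### C. Hot Starts and Exact Solutions

Assumption III.1 remains in force in this subsection.

**Corollary 1.** **If** a vector $z^0$ and a number $\Delta>0$ are known with $\|z^0-z^*\|_\infty\le\Delta$ for some optimal multiplier $z^*$, **then** precision $\varepsilon$ is reached in at most $\bar N(m,2\Delta/\varepsilon)$ expected iterations.

*Proof.* Put $\underline z_k=(z_k^0-\Delta)^+$, so that $0\le z_k^*-\underline z_k\le2\Delta$. Adding $\underline z^TAp$ to the cost leaves $p^*$ optimal, with multiplier $z^*-\underline z$. Apply Proposition IV.1 to that problem. $\square$

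**Corollary 2.** **If** the data of (1), before row scaling, are integers of total bit length $L$, **then** $p^*$ is found exactly with $O(m^4L)$ expected iterations and one further linear solve.

**Corollary 3.** **If** the scaled rows satisfy $AH^{-1}A^T\succeq\sigma^2I$ for a known $\sigma>0$, **then** for all real $g$ and $b$ the minimizer is found exactly with at most
$$
775\,m^4(m+1)\,\bigl\lceil6\log_2(5m/\sigma)\bigr\rceil \tag{9}
$$
expected iterations and $m+1$ further linear solves.

*Proof of Corollaries 2 and 3.* See Appendix E.

**Remark IV.1.** Corollary 3 applies, for an arbitrary matrix $A$, to the cost with the penalty $\rho\sum_k[(A_kp-b_k)^+]^2$ used in [1]. Introduce variables $s$ with cost $\rho|s|^2$ and constraints $Ap-s\le b$. The Gram matrix becomes $AH^{-1}A^T+I/(2\rho)$, so after row scaling one can take $\sigma^2=1/(1+2\rho)$. The penalized cost is thus minimized exactly in $O(m^5\log(2m(1+\rho)))$ expected iterations. The fast gradient bound grows like $\sqrt\rho$.

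## V. Application to Real-Time MPC

### A. Definitions and Working Assumption

As in [1], linear MPC leads to a cost and constraints of the form
$$
f_0(p,x)=\tfrac12p^THp+(F_1x)^Tp+x^TSx\ge0,\qquad Ap\le B^{(0)}+B^{(1)}x,
$$
where $H\succ0$ and $x$ is the predicted state. The rows are scaled as in Section II, and $f^{opt}(x)$ denotes the optimal cost.

**Assumption V.1.** Numbers $\phi,\eta>0$ are known such that, for each $x$ in a set $\mathbb X$, some point has cost at most $\phi$ and all slacks at least $\eta$.

That point need not be known. If only feasibility and a bound on $f^{opt}$ are known, relaxing the constraints by $\eta$ provides the margin. The result below then applies to the relaxed problem.

### B. Certified Updating Period

For a precision $0<\varepsilon_0\le\phi$ and an integer $r\ge1$, put
$$
\varepsilon=\frac{\varepsilon_0}{3}\min\Bigl\{\frac\eta\phi,\frac1{\sqrt{2\phi}}\Bigr\},\qquad Z=\frac{2\phi}{\eta},\qquad N_r(\varepsilon_0)=2r\,\bar N(m,Z/\varepsilon).
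$$
Tighten every constraint by $\varepsilon$ and run Algorithm 2. Restart it with fresh random numbers whenever it has used $2\bar N$ iterations without returning.

**Proposition V.1.** **If** Assumption V.1 holds and $x\in\mathbb X$, **then** the returned point almost surely satisfies all the original constraints, and
$$
0\le f_0(p,x)-f^{opt}(x)\le\varepsilon_0.
$$
It is returned within $N_r(\varepsilon_0)$ iterations with probability at least $1-2^{-r}$.

*Proof.* See Appendix F.

Let $\tau_c$ bound the time per iteration, including set-up and bookkeeping. For any state-dependent precision $\varepsilon_0(\cdot)\in(0,\phi]$, choose the updating period
$$
\tau_k=\tau_c\,N_r\bigl(\varepsilon_0(x(t_k))\bigr). \tag{10}
$$

**Corollary 4.** Under Assumption V.1 and rule (10), consider the first $K$ updates. With probability at least $1-K2^{-r}$, every update whose predicted state lies in $\mathbb X$ meets its deadline, whatever the disturbances.

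*Proof.* Each update uses fresh random numbers. Apply Proposition V.1 conditionally on the past and add the failure probabilities. $\square$

On this event the solver delivers the precision that the closed-loop analysis of [1] asks of it. The hypotheses of that analysis on the plant are still needed, and no new stability result is claimed here.

**Remark V.1.** The bound is informative only when there are many decision variables. For $n=100$, $m=200$ and $\ell=100$, it is about $10^{14}$, against more than $10^{59}$ candidate working sets. For the example of [1], with $n=6$ and $m=300$, it exceeds the number of working sets.

## VI. Conclusion

With a suitable random homotopy, the parametric active-set iteration solves feasible strictly convex QPs in a number of iterations whose expectation is polynomial in $m$ and linear in $\log(Z/\varepsilon)$. This gives exact solutions of integer problems in polynomially many expected iterations, and a probabilistic real-time certificate that needs no partition of the state space. A deterministic version, a rounding-error analysis and constants small enough for practical use remain open.

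## Appendix

### A. Proof of Lemma III.1

Projection onto $P$ is continuous and piecewise affine, with finitely many pieces. On each piece it is the orthogonal projection onto the affine hull of a face. Hence, almost everywhere, the Jacobian of $(t,u)\mapsto(\omega_i,\omega_j)$ is
$$
G=\begin{pmatrix}A_i\\A_j\end{pmatrix}\Pi\begin{pmatrix}A_i^T&A_j^T\end{pmatrix}
$$
for an orthogonal projector $\Pi$. Thus $G$ is symmetric positive semidefinite, and $|G_{21}|\le\sqrt{G_{11}G_{22}}$.

Write $R=I\times J$ and $R'=I'\times J'$, and put
$$
\Omega=\{(t,u)\in I\times I':\ \omega_i(t,u)\in J,\ \omega_j(t,u)\in J'\}.
$$
The quantity to be counted is the number of preimages of $(u,v)$ in $\Omega$ under the map $(t,u)\mapsto(u,\omega_j(t,u))$. The Jacobian determinant of this map has modulus $|G_{21}|$. Singular pieces and boundaries of pieces have images of measure zero. Changing variables on the other pieces shows that the expected count is
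$$
\frac1{|R'|}\int_\Omega|G_{21}|\ \le\ \frac1{|R'|}\Bigl(\int_\Omega G_{11}\Bigr)^{1/2}\Bigl(\int_\Omega G_{22}\Bigr)^{1/2}.
$$

For almost every fixed $u$, the function $t\mapsto\omega_i$ is nondecreasing with derivative $G_{11}$. The integral of this derivative over $\{t:\omega_i\in J\}$ is at most $|J|$. Therefore $\int_\Omega G_{11}\le|J||I'|$. In the same way, $\int_\Omega G_{22}\le|J'||I|$. The product of these two bounds is $|R||R'|$, which gives the result. $\square$

### B. Proof of Lemma IV.1

(a) Problems (2) and (7) are feasible because $\alpha\ge0$. If a linearly dependent set of their constraints is tight at some point, then $\alpha$ satisfies one of finitely many nontrivial affine equations. This has probability zero. Outside that event the multipliers are unique, and the primal–dual solution of (7) is continuous and piecewise affine in $t$.

(b) The minimizer of (7) is the projection of a point moving in the direction $-A_i^T$. Projection is monotone, so $w_i$ is nondecreasing in $t$. Hence $\chi$ is continuous and nondecreasing. Its zeros correspond exactly to the solutions of (3) for the new shift, and there is exactly one.

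(c) Fix a working set $W$ for (7). Call *basic* the slacks $w_k+\alpha_k$ for $k\notin W$, $k\ne i$, and the multipliers $z_k-\beta_k$ for $k\in W$. Each is affine in $t$, with a slope that does not depend on the shifts.

The solution $(w,z)$ of the optimality system of $W$ involves neither $\alpha_k$ for $k\notin W$ nor $\beta_k$ for $k\in W$. Each basic variable therefore contains an additive random shift that occurs in no other basic variable. Almost surely, for all of the finitely many $W$, no basic variable vanishes identically and no two vanish at the same $t$.

At a breakpoint, exactly one index $j$ is thus at its corner. By continuity the other indices keep their status, and adding or dropping $j$ continues the path. Each breakpoint costs one iteration. Step 1 and the last piece cost at most two more. $\square$

### C. Proof of Lemma IV.2

There are only countably many possible scales. Lemma IV.1 therefore applies almost surely to all sweeps.

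*Types of the visited points.* In passes 1 and 2, each shift is a low shift of the current or the preceding round. One scale is halved between rounds. In terms of the current scales, it follows that
$$
h_k/2\le\alpha_k\le4h_k,\qquad0\le\beta_k\le2y_k.
$$
By (3), the endpoints of the sweeps in these passes are of type $(\frac12,4,2)$. In pass 3 we have $h_k\le\alpha_k\le2h_k$ and $0\le\beta_k\le4y_k$, so the endpoints are of type $(1,2,4)$.

The same types hold inside a sweep. The indices other than $i$ satisfy (3) throughout. For index $i$, use Lemma IV.1(b). The lower bounds on $z_i$ and $w_i$ are inherited from the endpoint with the smaller $z_i$. The alternative in Definition III.1 is inherited from the other endpoint. An interrupted sweep is part of a complete one, so it is covered too.

*Invariants.* We show that at the start of every round
$$
z^*\le My,\qquad\text{and there is }\hat z\ge3y\text{ with }\delta(\hat z)+2e(\hat z)\le12\Lambda\nu. \tag{11}
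$$
The first condition gives $e(z^*)=0$.

Initially the first condition is clear. Take $\hat z=3y$. Then $e(\hat z)=0$, and (4) and (5) give $\delta(\hat z)\le6m^2Z^2+\frac92m^2Z^2\le12\Lambda\nu$.

Assume (11) at the start of a round. In passes 1 and 2, apply (6) with $z'=\hat z$. Since $\hat z\ge3y$ and $\delta(\hat z)+4e(\hat z)\le24\Lambda\nu$, we obtain
$$
y^Tw^++\delta(z)+\tfrac12e(z)\le28\Lambda\nu. \tag{12}
$$
Unless pass 3 is interrupted at its starting point, all its points satisfy $w\le Mh$, and hence $y^Tw^+\le\Lambda\nu$. At these points, (6) with $z'=z^*$ gives
$$
\delta(z)+e(z)\le6\Lambda\nu. \tag{13}
$$

Suppose the round is a success. The last point of pass 3 satisfies $z\ge\beta\ge3y$. Halving $\nu$ halves the function $e$, so (13) shows that this point can serve as the new $\hat z$. The vector $y$ is unchanged, so (11) is preserved.

Suppose instead that pass 3 is interrupted and index $k$ is selected. At that point $y_kw_k\ge M\nu$, so both $\Lambda\nu$ and $y^Tw^+$ are at most $m\,y_kw_k$. For $z'\in\{z^*,\hat z\}$, inequality (6) gives
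$$
z'_kw_k\le12\Lambda\nu+2\Lambda\nu+4y^Tw^+\le18m\,y_kw_k.
$$
Hence $z_k^*$ and $\hat z_k$ are at most $My_k/2$. After $y_k$ is halved, $z^*\le My$ still holds, and the $k$-th term of $e(\hat z)$ is still zero. The other terms are unchanged. So (11) is preserved with the same $\hat z$.

*Proof of (c).* The types give $z_i\ge0$ and $w_i\ge-4h_i$. They also give $z_i\le4y_i$ whenever $w_i>0$. In passes 1 and 2, (12) yields
$$
w_i\le28\Lambda h_i,\qquad z_i\le(M+56\Lambda)y_i\le57\Lambda y_i.
$$
In the sweeps of pass 3 we have $w_i\le Mh_i$, and (13) yields $z_i\le7\Lambda y_i$.

*Proof of (a).* Let $h^0=2mZ$ be the initial value of each $h_k$. By (12) and (13), every visited point satisfies $\delta(z)\le28\Lambda\cdot2mZ^2$. Using (4) and (5),
$$
w_k\le w_k^*+\sqrt{2\delta(z)}\le2mZ+64m^{3/2}Z<72m^2Z=Mh^0.
$$
So $y_k$ can be halved only when $h_k<h^0$.

After $s$ successes and $s_k$ halvings of $y_k$, we have $h_k=2^{s_k-s}h^0$. It follows that $s_k\le s$ at all times. Before the $\ell$-th success there are therefore at most $m(\ell-1)$ interrupted rounds.

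*Proof of (b).* At the $\ell$-th success, $\nu=2mZ^2\,2^{1-\ell}$. By (5) and (13),
$$
|p-p^*|^2\le12\Lambda\nu=(12m)^3Z^2\,2^{-\ell}.\qquad\square
$$

### D. Proof of Proposition IV.1

The accuracy follows from Lemma IV.2(b) and (8).

To count iterations, draw in advance an independent uniform point of $[0,1]^2$ for each index, pass and round. Each shift is the image of the corresponding point in its rectangle. The initial shifts are regarded as pass 1 of round 0.

By Lemma IV.1(a), the point reached at the end of pass 2 depends only on the shifts of pass 2. Hence the decision in step 4 depends only on the current scales and on the draws of passes 2 and 3.

Let $\mathcal H_q$ consist of the draws of passes 2 and 3 in all rounds before round $q$. By induction, $\mathcal H_q$ determines whether round $q$ takes place, and the scales of rounds $q-1$ and $q$. Conditionally on $\mathcal H_q$, the pass-1 shifts of round $q-1$ and all shifts of round $q$ are therefore independent. Each is uniform on a fixed rectangle whose area is at least the current $\nu$. These are the only shifts used in round $q$.

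Fix a pass of round $q$, a swept index $i$, and $j\ne i$. Condition also on the shifts scheduled for the indices $k\notin\{i,j\}$ during this sweep. Put
$$
P=\{p:\ A_kp\le b_k+\alpha_k,\ k\ne i,j\},\qquad d=\sum_{k\ne i,j}\beta_kA_k^T.
$$

Suppose $j$ is at its corner at a traversed value $t$. Its multiplier in (7) is then zero, so the current point is $\pi(t,\beta_j)$ in the notation of Lemma III.1. By Lemma IV.2(c),
$$
\omega_j(t,\beta_j)=-\alpha_j,\qquad\bigl(t,\omega_i(t,\beta_j)\bigr)\in R_i^1\cup R_i^2. \tag{14}
$$
We count all solutions $t$ of (14), whether or not the sweep reaches them. No conditioning on the endpoints of the sweep or on an interruption is then needed.

The pair $(\beta_j,-\alpha_j)$ is uniform on a rectangle of area at least $\nu$. Moreover, $|R_i^1|=112\Lambda\nu$ and $|R_i^2|=228\Lambda\nu$. Lemma III.1 bounds the expected number of solutions of (14) by
$$
\bigl(\sqrt{112}+\sqrt{228}\bigr)\sqrt\Lambda\le155\,m.
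$$

By Lemma IV.1(c), a sweep takes at most $2+155m(m-1)\le155m^2$ expected iterations. A round has at most $3m$ sweeps, of which at most $2m$ are retraced at the same cost. Its conditional expected cost is thus at most $775m^3$. Summing over $q\le(m+1)\ell$ gives (8). $\square$

### E. Proof of Corollaries 2 and 3

*Corollary 2.* The rows can be normalized by a common factor $2^{-O(L)}$. By Carathéodory's theorem, some optimal multiplier is supported on linearly independent rows. Apply Cramer's rule to the corresponding optimality system. For an absolute constant $C$, it shows that $z_k^*\le2^{CL}$ and that every nonzero $w_k^*$ is at least $2^{-CL}$.

Run Algorithm 2 with $Z=2^{CL}$ and $\varepsilon=2^{-CL}/3$, so that $\ell=O(L)$. Since $|w_k-w_k^*|\le\varepsilon$, the constraints tight at $p^*$ are exactly those with $w_k\le\varepsilon$. The point $p^*$ minimizes the cost subject to these constraints held at equality.

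*Corollary 3.* We fix constraints one at a time, in the manner of Tardos [21]. Maintain a set $F$ of constraints known to be tight at $p^*$, initially empty, and keep it in the working set.

Restrict the problem to the affine subspace defined by $F$, with the origin at the minimizer of the cost on that subspace. The Gram matrix of the remaining projected rows is a Schur complement of the original one. These rows therefore still have norm at most one, and their Gram matrix is still at least $\sigma^2I$. We use the notation of Section III for this restricted problem.

If the origin is feasible, it is the minimizer. Otherwise let $v=\max_k(-b_k)>0$. Complementarity gives
$$
\sigma^2|z^*|^2\le|p^*|^2=-b^Tz^*\le v\sqrt m\,|z^*|,
$$
so $Z=\sqrt m\,v/\sigma^2$ is a valid multiplier bound. Also $v\le|p^*|\le\sum_kz_k^*$, so $\max_kz_k^*\ge v/m$.

Run Algorithm 2 with $\varepsilon=\sigma v/(3m)$, setting $z_k=0$ for deleted constraints. Then
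$$
|z-z^*|\le|p-p^*|/\sigma\le v/(3m).
$$
An index maximizing $z_k$ therefore has $z_k^*>0$, and it can be added to $F$.

There are at most $m$ such runs. In each one, $(12m)^3Z^2/\varepsilon^2=15552\,m^6/\sigma^6\le(5m/\sigma)^6$. This gives (9). $\square$

### F. Proof of Proposition V.1

Let $p_s$ be the point of Assumption V.1. Let $p^*$ and $z^*$ solve the tightened problem. Since $\varepsilon\le\eta/3$, all slacks of $p_s$ in that problem are at least $\eta/2$. Lagrangian optimality gives
$$
0\le f_0(p^*,x)\le\phi-\tfrac\eta2\sum_kz_k^*.
$$
So Assumption III.2 holds with $Z=2\phi/\eta$. Because $f_0\ge0$, we also have $|p^*|\le\sqrt{2\phi}$ in the coordinates of Section III.

Mix the original minimizer with $p_s$, giving $p_s$ the weight $\varepsilon/\eta$. The result is feasible for the tightened problem, so $f_0(p^*,x)\le f^{opt}(x)+\varepsilon\phi/\eta$.

The output is within distance $\varepsilon$ of $p^*$. It therefore satisfies the original constraints, and
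$$
0\le f_0(p,x)-f^{opt}(x)\le\frac{\varepsilon\phi}{\eta}+\varepsilon\sqrt{2\phi}+\frac{\varepsilon^2}2\le\varepsilon_0.
$$

By Markov's inequality, a run exceeds $2\bar N$ iterations with probability at most $\frac12$. The runs are independent, so the first $r$ all do so with probability at most $2^{-r}$. $\square$
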